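# The exact approximation ratio of the triangular low-rank factorization for the max-cut semidefinite program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamakawa, Ikegami, Fukuda and Yamashita (2021) proposed to restrict the $n\times r$ factor of Burer and Monteiro to lower triangular matrices. We determine what this restriction costs for the max-cut relaxation with nonnegative weights. Without it, second-order stationary points are known to attain at least $1-1/r$ of the optimal value. With it, we show that the worst-case ratio is exactly $1/2$ whenever $n\ge4$ and $2\le r\le n$, even for local optima and even when the relaxation has a unique solution. Moreover, for every $\varepsilon>0$ there are weighted graphs on which, at all sufficiently large ranks up to $n$, gradient flow from a uniformly random point stops at ratio at most $1/2+\varepsilon$ with probability greater than $1-\varepsilon$. On the same graphs and at the same ranks, the unrestricted flow finds the maximum cut almost surely. Finally, if the vertices are numbered by nondecreasing weighted degree, the worst-case relative loss is of order $1/\min\{r,\sqrt n\}$.

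## 1 Introduction

This paper is concerned with the semidefinite relaxation of the max-cut problem [7]:

$$
(\mathrm{SDP})\qquad
\begin{array}{ll}
\underset{X\in\mathbb S^n}{\text{Maximize}} & \displaystyle\frac12\sum_{i<j}[W]_{ij}\,(1-[X]_{ij})\\
\text{subject to} & [X]_{ii}=1\ (i=1,\dots,n),\quad X\succeq O,
\end{array}
$$

where $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices. The matrix $W\in\mathbb S^n$ is the weighted adjacency matrix of a graph, and its entries are always assumed nonnegative. We write $\sigma$ for the optimal value.

Burer and Monteiro [5] substitute $X=SS^\top$ with $S\in\mathbb R^{n\times r}$. We call the resulting model $(\mathrm{NSDP}_r)$. Its guarantees improve as $r$ grows. Mei et al. [12] proved that every second-order stationary point has value at least $(1-\frac1{r-1})\sigma$, and Wang and Xia [15] improved this to $(1-\frac1r)\sigma$. All such points are globally optimal if $r>n/2$ [3]. Nonglobal local optima were constructed by Waldspurger and Waters [14] for $r$ below about $\sqrt{2n}$, and by O'Carroll, Srinivas and Vijayaraghavan [13] for all $2\le r\le n/2$.

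Yamakawa et al. [16] proposed the model $(\text{T-NSDP}_r)$, in which $S$ must be lower triangular. It represents the same matrices $X$ with $r(r-1)/2$ fewer variables, and it can have strict local optima. For unit-diagonal problems, triangular factors were used earlier by Burer and Monteiro [4] and by Grubišić and Pietersz [8]. Both [16] and [8] assert that local optima of the triangular model correspond to those of the original problem. However, a parametrization that is not an open map creates local optima for some smooth objective [10], and Ding and Wright [6] give such an example for symmetric factors. These results do not say how bad the new local optima can be for (SDP), or whether an algorithm will find them.

We answer both questions for the triangular model.

- For $n\ge4$ and $2\le r\le n$, the worst-case ratio between the value of a local optimum and $\sigma$ is exactly $1/2$, the ratio guaranteed by a random cut (Theorem 1). The examples include the range $r>n/2$, where $(\mathrm{NSDP}_r)$ has no nonglobal local optimum.
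- Numbering the vertices by nondecreasing weighted degree reduces the relative loss to at most $5/\min\{r,\sqrt n\}$. For this numbering rule the order cannot be improved (Theorem 2).
- For $r\ge r_0(\varepsilon)$, there are graphs on which randomly initialized gradient flow converges to a local optimum of ratio at most $1/2+\varepsilon$ with probability greater than $1-\varepsilon$, whereas it solves $(\mathrm{NSDP}_r)$ almost surely (Theorem 3). The failure also occurs for the gradient method with small steps (Corollary 1).

The last item is the main result. It shows that random initialization cannot improve the constant $1/2$.

Section 2 collects basic facts. Section 3 determines the worst-case ratios, and Section 4 treats random initialization. Section 5 gives concluding remarks.

We use the following notation. Entries of vectors and matrices are written $[x]_i$ and $[W]_{ij}$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The coordinate vectors of $\mathbb R^r$ are $e_1,\dots,e_r$. We put $E_k:=\operatorname{span}\{e_1,\dots,e_{\min\{k,r\}}\}$, and $P_k$ is the orthogonal projection onto $E_k$.

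## 2 Preliminaries

We first describe the two models and their gradient flows. We then give a condition under which (SDP) has a unique solution.

### 2.1 The nonlinear optimization models

Let $s_1,\dots,s_n\in\mathbb R^r$ be the rows of $S$. The triangular model is

$$
(\text{T-NSDP}_r)\qquad
\begin{array}{ll}
\text{Maximize} & \displaystyle\varphi(S):=\frac14\sum_{i<j}[W]_{ij}\|s_i-s_j\|^2\\
\text{subject to} & \|s_i\|=1,\quad s_i\in E_i\quad(i=1,\dots,n).
\end{array}
$$

Its feasible set is a product of spheres. In particular, $s_1=\pm e_1$ cannot move. Everything in this subsection applies to $(\mathrm{NSDP}_r)$ when each $E_i$ is replaced with $\mathbb R^r$.

A feasible point is *second-order stationary* if the Riemannian gradient of $\varphi$ vanishes there and the Riemannian Hessian is negative semidefinite. Every local optimum has this property. Put $\mu_i:=\sum_j[W]_{ij}(1-\langle s_i,s_j\rangle)$, so that $\mu_i\ge0$ and $\sum_i\mu_i=4\varphi(S)$. Differentiating twice along great circles shows that the Hessian condition is

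$$
\sum_{i<j}[W]_{ij}\|z_i-z_j\|^2\le\sum_i\mu_i\|z_i\|^2\qquad\text{for all } z_i\in E_i\cap s_i^\perp. \tag{1}
$$

By the *gradient flow* we mean $\dot S=2\operatorname{grad}\varphi(S)$, that is,

$$
\dot s_i=g_i(S):=-(P_i-s_is_i^\top)\sum_j[W]_{ij}s_j. \tag{2}
$$

A *random initial point* has independent rows, each uniformly distributed on its sphere. We use the following known facts.

**Proposition 1** [9, 11]. *Let $f$ be a real-analytic function on a product of spheres. Every trajectory of its gradient ascent flow converges to a stationary point. For almost every initial point, the Hessian of $f$ at the limit is negative semidefinite.*

The first assertion is Łojasiewicz's theorem. The second is the saddle-avoidance theorem of [9] applied to the time-one map of the flow.

### 2.2 A condition for uniqueness

The next lemma is a form of the usual dual certificate. Given a cut $y\in\{-1,1\}^n$ and $x\in\mathbb R^n$, let $Q_+(x)$ and $Q_-(x)$ be the sums of $[W]_{ij}([x]_i-[x]_j)^2$ over the cut and the uncut edges, respectively.

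**Lemma 1.** *Suppose that the cut edges form a connected spanning subgraph and that $Q_-\le\kappa Q_+$ for some $\kappa<1$. Then $yy^\top$ is the unique optimal solution of (SDP).*

*Proof.* Let $X=VV^\top$ be feasible, and let $x_1,\dots,x_n$ be the columns of $\operatorname{diag}(y)V$. The value of $yy^\top$ minus that of $X$ equals $\frac14\sum_k(Q_+(x_k)-Q_-(x_k))$. This is nonnegative. It vanishes only if every $x_k$ is a constant vector, in which case $X=yy^\top$. ∎

We apply the lemma with the help of the identity

$$
\sum_{i=1}^2\big((\xi_i-\alpha)^2+(\xi_i-\beta)^2\big)=(\xi_1-\xi_2)^2+(\alpha-\beta)^2+(\xi_1+\xi_2-\alpha-\beta)^2. \tag{3}
$$

## 3 The worst-case ratio of the triangular model

We prove a guarantee for second-order stationary points and then construct local optima that match it. The guarantee uses the projected coordinate directions of [2, 12, 15]. We rescale them row by row so that the first $k$ coordinates suffice.

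**Lemma 2.** *Let $S$ be a second-order stationary point of $(\text{T-NSDP}_r)$, and let $2\le k\le r\le n$. Put $\omega_2:=0$. For $k\ge3$, let $\omega_k$ be the total weight of the edges meeting $\{1,\dots,k-1\}$. Then*

$$\varphi(S)\ge\Big(1-\frac1k\Big)(\sigma-\omega_k).$$

*Proof.* We first note that (1) remains valid with $z_1\in E_2\cap s_1^\perp$. Enlarge the feasible set by letting $s_1$ range over the unit circle of $E_2$. A simultaneous rotation of the first two coordinates of all rows preserves this set and $\varphi$. Near $S$, the enlarged set is therefore the product of the original set and a rotation angle, on which $\varphi$ does not depend. Thus $S$ is second-order stationary on the enlarged set too.

Call $i$ *active* if $k=2$ or $i\ge k$. Let $\xi\in\mathbb R^n$ vanish at the inactive indices. For $\nu=1,\dots,k$, define

$$
z_i^\nu:=\frac{[\xi]_i}{k-\|P_ks_i\|^2}\,\big(e_\nu-[s_i]_\nu s_i\big).
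$$

These vectors are admissible in (1), and

$$
\sum_\nu\|z_i^\nu\|^2=\frac{[\xi]_i^2}{k-\|P_ks_i\|^2}\le\frac{[\xi]_i^2}{k-1},\qquad \sum_\nu\langle z_i^\nu,e_\nu\rangle=[\xi]_i.
$$

By the Cauchy–Schwarz inequality, $([\xi]_i-[\xi]_j)^2\le k\sum_\nu\|z_i^\nu-z_j^\nu\|^2$. Summing (1) over $\nu$ gives

$$
\sum_{i<j}[W]_{ij}([\xi]_i-[\xi]_j)^2\le\frac{k}{k-1}\sum_i\mu_i[\xi]_i^2.
$$

Take a factor of an optimal solution of (SDP), set its inactive rows to zero, and sum this inequality over its columns. The left side is at least $4(\sigma-\omega_k)$, and the right side is at most $\frac{4k}{k-1}\varphi(S)$. ∎

Our local optima consist of antipodal pairs on the coordinate axes, as in [13]. There, each coordinate direction is blocked by a pair lying on that axis, which requires $r\le n/2$. Here the triangular zeros block directions as well.

Let $n=4\ell$, and call $\{2j-1,2j\}$ the $j$-th pair. Join the two vertices of the $j$-th pair with weight $w_j>0$. Join every vertex of an odd-numbered pair to every vertex of an even-numbered pair with weight $1$. Clearly $\sigma\ge4\ell^2$.

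Choose indices $\nu(j)\le\min\{2j-1,r\}$, and define $\bar S$ by $\bar s_{2j-1}=-\bar s_{2j}=e_{\nu(j)}$. We say that the $j$-th pair is *free in direction* $\nu\in\{1,\dots,r\}$ if $\nu\le2j$ and $\nu\ne\nu(j)$. Let $\alpha_\nu$ and $\beta_\nu$ be the numbers of odd and even pairs that are free in direction $\nu$.

**Lemma 3.** *If $w_j>\sqrt{\alpha_\nu\beta_\nu}$ for all $j$ and $\nu$, then $\bar S$ is a local optimum of $(\text{T-NSDP}_r)$, with value $2\ell^2+\sum_jw_j$.*

*Proof.* For feasible $S$ near $\bar S$, let $\Pi_j$ be the orthogonal projection onto $E_{2j}\cap(s_{2j-1}-s_{2j})^\perp$. It depends continuously on $S$ and fixes $p_j:=s_{2j-1}+s_{2j}$. Consider the quadratic form

$$
\Psi_S(z_1,\dots,z_{2\ell}):=\sum_jw_j\|z_j\|^2+2\Big\langle\sum_{j\text{ odd}}\Pi_jz_j,\sum_{j\text{ even}}\Pi_jz_j\Big\rangle .
$$

Expanding the objective gives

$$\varphi(S)=2\ell^2+\sum_jw_j-\tfrac14\Psi_S(p_1,\dots,p_{2\ell}).$$

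At $\bar S$ the projections are diagonal. The contribution of coordinate $\nu$ to the cross term then has absolute value at most $\sqrt{\alpha_\nu\beta_\nu}\sum_j[z_j]_\nu^2$. Hence $\Psi_{\bar S}$ is positive definite, and so is $\Psi_S$ for $S$ near $\bar S$. Since all $p_j$ vanish at $\bar S$, the assertion follows. ∎

**Theorem 1.** *Let $n\ge4$ and $2\le r\le n$.*

*(i) Every second-order stationary point $S$ of $(\text{T-NSDP}_r)$ satisfies $\varphi(S)\ge\sigma/2$.*

*(ii) For every $\varepsilon\in(0,\frac12)$ there is a weighted graph on $n$ vertices for which (SDP) has a unique optimal solution, of rank one, and $(\text{T-NSDP}_r)$ has a local optimum with value at most $(\frac12+\varepsilon)\sigma$.*

*Proof.* Statement (i) is Lemma 2 with $k=2$.

For (ii), apply Lemma 3 to the first four vertices with $\ell=1$, $w_1=w_2=\varepsilon$, $\nu(1)=1$ and $\nu(2)=2$. The first pair is free only in direction $2$, and the second pair is not free in that direction. Hence $\alpha_\nu\beta_\nu=0$ for all $\nu$.

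Join each remaining vertex to vertex $1$ with weight $\varepsilon/n$, and place it at $-e_1$. We obtain a local optimum with value at most $2+3\varepsilon$, while $\sigma\ge4$. By (3), Lemma 1 applies with $\kappa=\varepsilon$ to the cut separating $\{1,2\}$ from the other vertices. ∎

**Remark 1.** Proposition 4 of [16] states that, if the SDP has a unique solution and $r$ reaches a threshold of about $\sqrt{2n}$ in our setting, every local optimum of $(\text{T-NSDP}_r)$ yields that solution. Theorem 1 shows that no threshold $r\le n$ makes this true. The case $r=n$ also contradicts the "only if" part of [8, Theorem 3.7], because a local optimum of the convex problem (SDP) is global.

In this example the first two vertices carry a large share of the weight. The next theorem determines how much is gained by numbering light vertices first.

**Theorem 2.** *Let $2\le r\le n$ and $\bar r:=\min\{r,\sqrt n\}$. Number the vertices by nondecreasing weighted degree.*

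*(i) Every second-order stationary point $S$ of $(\text{T-NSDP}_r)$ satisfies $\varphi(S)\ge(1-5/\bar r)\sigma$.*

*(ii) If $n=16m^2$ for an integer $m\ge1$, there is a weighted graph for which, however ties are broken, $(\text{T-NSDP}_r)$ has a local optimum with value at most $(1-\frac1{8\bar r})\sigma$.*

*Proof.* Since $X=I$ is feasible, the weighted degrees sum to at most $4\sigma$. Hence $\omega_k\le4(k-1)\sigma/n$. Lemma 2 with $k=\lceil\bar r\rceil$ bounds the relative loss by $1/\bar r+4\bar r/n\le5/\bar r$. This proves (i).

For (ii), put $\ell:=4m^2$ and $k:=\lfloor\ell/\bar r\rfloor\ge\ell/(2\bar r)$. For $t=1,\dots,\ell$, let $\nu(2t-1)=\nu(2t)$ be the residue of $t$ modulo $\bar r$, taken in $\{1,\dots,\bar r\}$.

If $\nu\le\bar r$, at least $k$ pairs of each parity lie on the $\nu$-th axis. If $\bar r<\nu\le r$, then $\bar r=4m=4k$, and the first $k$ pairs of each parity satisfy $2j<\nu$. In both cases $\alpha_\nu,\beta_\nu\le\ell-k$.

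Choose $\ell-k<w_1<\dots<w_{2\ell}<\ell-k/2$. The degrees $2\ell+w_j$ determine the numbering up to exchanges within pairs, which do not change $W$. Lemma 3 gives a local optimum with value at most $4\ell^2-\ell k$. Its ratio is at most $1-\frac k{4\ell}\le1-\frac1{8\bar r}$. ∎

## 4 Gradient methods from a random initial point

Theorem 1 leaves open the possibility that very poor local optima attract few initial points. We now construct a graph on which they attract nearly all of them.

### 4.1 The graph and its gradient flow

Fix $\varepsilon\in(0,\frac12)$ and put $w:=\varepsilon/4$. A number $\lambda\in(0,\frac1{32})$ and an integer $N$ will be chosen later, and we put $\eta:=w\lambda$. Let $n\ge2N+4$ and $5\le r\le n$. Split the last $2N$ vertices into sets $\mathcal A$ and $\mathcal B$ of size $N$. The edges are as follows.

| Edges | Weight of each edge |
|---|---|
| $\{1,i\}$ and $\{2,i\}$ for $i\in\mathcal A$ | $1/N$ |
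| $\{1,j\}$ and $\{2,j\}$ for $j\in\mathcal B$ | $(1+\eta)/N$ |
| $\{3,i\}$ for $i\in\mathcal A$, and $\{4,j\}$ for $j\in\mathcal B$ | $w/N$ |
| $\{1,2\}$ | $w$ |
| $\{3,4\}$ | $w/4$ |
| $\{1,4\}$ and $\{2,4\}$ | $\eta$ |
| $\{1,k\}$ for $5\le k\le n-2N$ | $w/n$ |

The idea is as follows. The edges in the first two lines carry almost all the weight, but initially they exert almost no force on vertex $2$. The light edges therefore act first, and bring $s_2$ near $-s_1$ and $s_3,s_4$ near opposite ends of the second axis. Vertices $3$ and $4$ then slowly pull $\mathcal A$ and $\mathcal B$ to opposite ends of that axis, so the heavy forces continue to cancel. The final configuration is locally optimal for the same reason as in Theorem 1.

By reflecting the first coordinate, we may assume $s_1=e_1$. Since $s_1$ is fixed, the pendant vertices in the last line of the table do not influence the other vertices. Each converges to $-e_1$ unless it starts at $e_1$. We omit them until Section 4.3.

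Write $s_2=-\cos\theta\,e_1-\sin\theta\,e_2$, and define

$$
p:=s_1+s_2=(1-\cos\theta)e_1-\sin\theta\,e_2,\qquad c:=-s_3,\qquad d:=s_4,
$$

$$
a_i:=s_i\ \ (i\in\mathcal A),\qquad b_j:=-s_j\ \ (j\in\mathcal B),
$$

$$
a:=\frac1N\sum_iP_4a_i,\qquad b:=\frac1N\sum_jP_4b_j,\qquad q:=a-b+\eta(d-b).
$$

Note that $[p]_1=\|p\|^2/2$. Up to an additive constant, $-2\varphi$ equals

$$
F:=\frac w2\Phi+\langle p,q\rangle,
$$

where

$$
\Phi:=\|p\|^2+\frac14\|c-d\|^2+\frac1N\sum_i\|a_i-c\|^2+\frac1N\sum_j\|b_j-d\|^2 .
$$

The flow (2) is the gradient descent flow of $F$:

$$
\begin{aligned}
\dot\theta&=-(w+[q]_1)\sin\theta+[q]_2\cos\theta,\\
\dot c&=(P_3-cc^\top)(wd/4+wa),\\
\dot d&=(I-dd^\top)(wc/4+wb-\eta p),\\
N\dot a_i&=(I-a_ia_i^\top)(wc-p),\\
N\dot b_j&=(I-b_jb_j^\top)(wd+(1+\eta)p).
\end{aligned}\tag{4}
$$

Because $p,c,d\in E_4$, the projections $P_4a_i$ and $P_4b_j$ also satisfy the last two equations. Thus the *projected state* $(\theta,c,d,(P_4a_i),(P_4b_j))$ obeys a closed smooth system that does not depend on $n$ or $r$.

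### 4.2 Analysis of the flow

Let $U(\rho)$ be the set of points at which $\|p\|<\rho$ and each of $c,d,a_i,b_j$ is at distance less than $\rho$ from $e_2$. We first show that this set traps the flow when $\rho$ is small. It is essential that the radius does not depend on $N$ or $\lambda$.

**Lemma 4.** *There is $\gamma>0$, depending only on $w$, such that every trajectory of (4) starting in $U(\gamma)$ converges to a local minimum of $F$ at which $\Phi=0$.*

*Proof.* In this proof, $C$ and the constants in $O(\cdot)$ depend only on $w$. We work in $U(\rho)$ for a small $\rho=\rho(w)$, and choose $\gamma$ much smaller than $\rho$.

*Step 1: comparison of $F$ and $\Phi$.* Let $x,y$ be unit vectors within distance $\rho$ of $e_2$. Since $x-y\perp x+y$, we have

$$
|[x-y]_2|\le\rho\|x-y\|. \tag{5}
$$

Now $q=(a-c)+(c-d)+(1+\eta)(d-b)$, so $\|q\|\le C\sqrt\Phi$ and $|[q]_2|\le C\rho\sqrt\Phi$. Also $p\in E_2$ and $|[p]_1|\le\rho\|p\|$. For small $\rho$ we obtain

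$$
|\langle p,q\rangle|\le C\rho\Phi,\qquad \frac w4\Phi\le F\le w\Phi. \tag{6}
$$

*Step 2: decay of $F$.* Let $\Xi$ be the tangent vector field that moves $\theta$ with velocity $\sin\theta$ and each $x\in\{c,d,a_i,b_j\}$ with velocity $\langle x,c\rangle x-c$. It satisfies $\|\Xi\|^2\le CN\Phi$. The derivatives along $\Xi$ are

$$
\Xi\|p\|^2=(1+\cos\theta)\|p\|^2,\qquad \Xi\|x-y\|^2=\langle x+y,c\rangle\|x-y\|^2,
$$

and hence $\Xi\Phi\ge\Phi$. Moreover, $\Xi p=p+O(\rho\|p\|)$, and (5) gives

$$
\Xi(x-y)=\langle x,c\rangle(x-y)+\langle x-y,c\rangle y=(x-y)+O(\rho\|x-y\|).
$$

Therefore $\Xi q=q+O(\rho\sqrt\Phi)$ and $|\Xi\langle p,q\rangle|\le C\rho\Phi$. For small $\rho$, it follows that $\Xi F\ge w\Phi/4$. The Cauchy–Schwarz inequality and (6) yield

$$\dot F=-\|\operatorname{grad}F\|^2\le-\frac F{CN}.$$

As long as the trajectory stays in $U(\rho)$, we thus have

$$
\sqrt{\Phi(t)}\le C\gamma\,e^{-t/(CN)}. \tag{7}
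$$

*Step 3: the trajectory stays in $U(\rho)$.* By (4), $N\|\dot a\|\le C\sqrt\Phi$. Integrating (7), the factors $N$ cancel, and we get $\|a-e_2\|\le C\gamma$. It follows from (7) that $\|c-e_2\|$, $\|d-e_2\|$ and $\|p\|$ are at most $C\gamma$.

Each $x\in\{a_i,b_j\}$ consequently satisfies

$$N[\dot x]_2=w(1-[x]_2^2)+O(\gamma).$$

If $\gamma$ is small enough, this is positive when $\|x-e_2\|=\rho/2$. So the trajectory remains in the closure of $U(\rho/2)$ for all time. It converges by Proposition 1, and (7) shows that $\Phi=F=0$ at the limit. By (6), the limit is a local minimum. ∎

If we set $a=b=0$, the first three equations of (4) become the gradient descent flow of $\frac w2G$, where

$$
G(\theta,c,d):=\|p+\lambda d\|^2+\frac14\|c-d\|^2 .
$$

**Lemma 5.** *Along this flow, $G\to0$ for almost every initial value of $(\theta,c,d)$.*

*Proof.* By Proposition 1, it suffices to show that $G=0$ at every stationary point with positive semidefinite Hessian.

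Up to a constant, $G$ is linear in each of the unit vectors $c$ and $d$. The conditions in $d$ imply that $d$ is a positive multiple of the nonzero vector $c/4-\lambda p$. Thus $d\in E_3$, and the conditions in $c$ give $c=d$. It follows that $p$ is a multiple of $d$.

Suppose that $p=0$. Stationarity in $\theta$ gives $[d]_2=0$. Consider the curve on which $\theta=t$ and both $c$ and $d$ are replaced with the normalization of $d+\kappa te_2$. Along it,

$$G=\lambda^2+(1+\lambda[d]_1-2\lambda\kappa)t^2+O(t^3).$$

For large $\kappa$ this contradicts the Hessian condition.

Hence $p\ne0$ and $c=d=\pm p/\|p\|$. Vary $\theta$ while keeping this relation. Then $G=(2|\sin(\theta/2)|\pm\lambda)^2$. A stationary point of this function has either $G=0$ or $\theta=\pi$ modulo $2\pi$. In the latter case the second derivative is negative, so $G=0$. ∎

We call a trajectory *centered* if initially $P_4a_i=P_4b_j=0$ for all $i,j$. By uniqueness of solutions, it satisfies $P_4a_i=a$ and $P_4b_j=b$ at all times. Reflection of the second coordinate is a symmetry of the flow, and we write $U^-(\gamma)$ for the mirror image of $U(\gamma)$.

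**Lemma 6.** *There exist $T>0$, $\lambda\in(0,\frac1{32})$, $N$, and a compact set $\Omega$ of values of $(\theta,c,d)$, all depending only on $\varepsilon$, with the following properties. The uniform measure of $\Omega$ exceeds $1-\varepsilon/2$. Every centered trajectory starting with $(\theta,c,d)\in\Omega$ lies in $U(\gamma)\cup U^-(\gamma)$ at time $NT$.*

*Proof.* Choose $T\ge1$ with $2-2\tanh(wT)<\gamma^2/2$. In this proof, $C$ and the constants in $O(\cdot)$ depend only on $w$ and $T$, and $\lambda$ is taken small in terms of them. We use the slow time $\tau:=t/N$, denote $d/d\tau$ by a prime, and put $\tau_0:=\lambda^4$. By (4), $\|a\|+\|b\|\le C\tau$.

*Step 1: the state at $\tau_0$.* By Lemma 5, there is $t_0$ such that the compact set $\Omega$ of initial values for which the flow of that lemma has $G(t_0)\le\lambda^4$ has measure greater than $1-\varepsilon/2$.

For $t\le t_0$, the terms containing $a$ and $b$ in (4) are $O(t_0/N)$. By Gronwall's inequality, we can choose $N\ge t_0/\lambda^5$ so that $G(t_0)\le2\lambda^4$ on every centered trajectory starting in $\Omega$.

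The function $F$ is nonincreasing, and

$$F=\tfrac w2G+2w-\tfrac w2\lambda^2+O(\|a\|+\|b\|).$$

Hence $G\le C\lambda^4$ for $t_0/N\le\tau\le\tau_0$. On this interval, $p=-\lambda d+O(\lambda^2)$ and $c=d+O(\lambda^2)$. Since $p\in E_2$ and $[p]_1=\|p\|^2/2$, we get $d=\pm e_2+O(\lambda)$. The sign is constant by continuity, and by reflection we may assume that it is $+$. Integrating the equations for $a$ and $b$, we obtain at $\tau=\tau_0$

$$
\theta=\lambda+O(\lambda^2),\qquad c,d=e_2+O(\lambda),\qquad a,b=w\tau_0e_2+O(\lambda\tau_0). \tag{8}
$$

*Step 2: a slowly widening cone.* Put $x^\perp:=x-[x]_2e_2$ and

$$
\delta(\tau):=\lambda^{2/3}(\tau/\tau_0)^{\sqrt\lambda}.
$$

For small $\lambda$ we have $\lambda^{2/3}\le\delta\le2\lambda^{2/3}$ on $[\tau_0,T]$. We claim that throughout this interval

$$
0<\theta<\lambda^{3/4},\qquad \|x^\perp\|<\delta\,[x]_2\quad\text{for } x\in\{a,b,c,d\}. \tag{9}
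$$

By (8), this holds at $\tau_0$. Let $\tau_1\le T$ be the first time at which (9) fails, or $\tau_1:=T$ if it never fails. The non-strict inequalities hold on $[\tau_0,\tau_1]$. There $[c]_2,[d]_2=1-O(\delta^2)$ and $[p]_1=O(\delta^2)$, so (4) gives

$$
\begin{aligned}
{[a]_2'}&=(w+\sin\theta)(1-[a]_2^2)+O(\lambda^{4/3}),\\
{[b]_2'}&=(w-(1+\eta)\sin\theta)(1-[b]_2^2)+O(\lambda^{4/3}).
\end{aligned}\tag{10}
$$

From (8), (10) and Gronwall's inequality,

$$
[a]_2,\ [b]_2=\tanh(w\tau)+O(\lambda^{3/4}\tau). \tag{11}
$$

In particular, $[a]_2,[b]_2\ge\tau/C$ and $[d]_2-[b]_2\ge1/C$ on $[\tau_0,\tau_1]$. We now show that every inequality in (9) is still strict at $\tau_1$.

*Step 3: the bounds on $\theta$.* Let $D:=[a]_2-[b]_2$. Then $D(\tau_0)=O(\lambda^5)$, and (10) gives

$$
D'=-w([a]_2+[b]_2)D+\chi\sin\theta+O(\lambda^{4/3})
$$

with a function $\chi$ taking values in $[0,3]$. The coefficient of $D$ is nonpositive and $\theta\ge0$. Variation of constants therefore yields

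$$-C\lambda^{4/3}\le D(\tau)\le C\lambda^{4/3}+3\int_{\tau_0}^\tau\theta .$$

Since $[q]_2=D+w\lambda([d]_2-[b]_2)$, for small $\lambda$ we obtain

$$
0<[q]_2\le C\lambda+3\int_{\tau_0}^\tau\theta. \tag{12}
$$

If $\theta(\tau_1)=0$, then $\theta'(\tau_1)=N[q]_2>0$. This is impossible because $\theta$ was positive before $\tau_1$.

Next, $[q]_1=O(\delta)$, so $\theta'\le N(-w\theta/2+[q]_2)$. Thus $\theta(\tau)$ is at most the larger of $\theta(\tau_0)$ and $\frac2w\max_{[\tau_0,\tau]}[q]_2$. By (12), $\theta(\tau)\le C\lambda+C\int_{\tau_0}^\tau\theta$. Gronwall's inequality gives

$$
\theta\le C\lambda<\lambda^{3/4}\quad\text{on }[\tau_0,\tau_1]. \tag{13}
$$

*Step 4: the cone conditions.* Suppose that $\varrho:=\|x^\perp\|/[x]_2$ equals $\delta$ at $\tau_1$ for some $x\in\{a,b,c,d\}$. Then at $\tau_1$,

$$
\varrho'\ge\delta'=\sqrt\lambda\,\delta/\tau_1>0. \tag{14}
$$

The equation for $x$ has the form $x'=m(f-\langle f,x\rangle x)$, with $m=1$ for $a,b$ and $m=N$ for $c,d$. The radial term does not change $\varrho$. Hence at $\tau_1$,

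$$
\varrho'\le m\,\frac{\|f^\perp\|-\delta[f]_2}{[x]_2}.
$$

The convex cone $\{z:\|z^\perp\|\le\delta[z]_2\}$ contains $a,b,c,d$ and is mapped into itself by $P_3$. It also contains $-p$, because $0\le\tan(\theta/2)\le\delta$. For $x=a,c,d$, the vector $f$ is respectively

$$wc-p,\qquad P_3(wd/4+wa),\qquad wc/4+wb-\eta p.$$

All three lie in the cone. Thus $\varrho'\le0$, contradicting (14).

For $x=b$ we have $f=wd+(1+\eta)p$. By (13),

$$\|f^\perp\|-\delta[f]_2\le2\big(|[p]_1|+\delta|[p]_2|\big)\le C\lambda\delta.$$

Since $m=1$ and $[b]_2\ge\tau_1/C$, we get $\varrho'\le C\lambda\delta/\tau_1$. For small $\lambda$ this again contradicts (14).

Consequently (9) and (11) hold up to $T$. At that time, $\|p\|$, $\|c-e_2\|$ and $\|d-e_2\|$ are $O(\lambda^{2/3})$. Moreover,

$$\|a_i-e_2\|^2=2-2[a]_2=2-2\tanh(wT)+O(\lambda^{3/4})<\gamma^2,$$

and likewise for $b_j$. For small $\lambda$ the trajectory is therefore in $U(\gamma)$. ∎

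### 4.3 Failure with high probability

**Theorem 3.** *For every $\varepsilon\in(0,\frac12)$ there is $r_0$ with the following property. For every $n\ge r_0$, there is a weighted graph on $n$ vertices for which (SDP) has a unique optimal solution, of rank one, and the following statements hold for all $r_0\le r\le n$.*

*(i) From a random initial point, the gradient flow of $(\text{T-NSDP}_r)$ converges with probability greater than $1-\varepsilon$ to a local optimum with value at most $(\frac12+\varepsilon)\sigma$.*

*(ii) From a random initial point, the gradient flow of $(\mathrm{NSDP}_r)$ converges almost surely to a global optimum.*

*Proof.* We use the graph of Section 4.1 with the parameters of Lemma 6, and take $r_0>2N+4$.

We first prove uniqueness. Consider the cut separating $\{1,2,3,4\}$ from the other vertices. Its edges form a connected spanning subgraph and have total weight at least $4$. Given $x\in\mathbb R^n$, let $\alpha$ and $\beta$ be its averages over $\mathcal A$ and $\mathcal B$. By convexity,

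$$
Q_+(x)\ge\sum_{i=1}^2\big(([x]_i-\alpha)^2+([x]_i-\beta)^2\big)+w([x]_3-\alpha)^2+w([x]_4-\beta)^2 .
$$

By (3) and the Cauchy–Schwarz inequality, $Q_+(x)$ is at least each of

$$([x]_1-[x]_2)^2,\qquad \tfrac w3([x]_3-[x]_4)^2,\qquad \tfrac w2([x]_i-[x]_4)^2\quad(i=1,2).$$

Hence $Q_-\le(w+\frac34+4\lambda)Q_+$. The coefficient is less than $1$, so Lemma 1 applies.

We next prove (i). Since $\|a_i-e_2\|^2=2-2[a_i]_2$, and similarly for $b_j$, membership in $U(\gamma)\cup U^-(\gamma)$ is an open condition on the projected state. By continuous dependence on initial values and compactness of $\Omega$, there is $\zeta>0$ such that the conclusion of Lemma 6 still holds whenever initially $(\theta,c,d)\in\Omega$ and all $\|P_4a_i\|,\|P_4b_j\|$ are less than $\zeta$. The number $\zeta$ does not depend on $n$ or $r$.

Each of the last $2N$ rows is uniformly distributed on the unit sphere of a space of dimension at least $r-2N$. Its projection onto $E_4$ has expected squared norm at most $4/(r-2N)$. The probability that one of these projections has norm at least $\zeta$ is therefore at most

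$$\frac{8N}{\zeta^2(r-2N)},$$

which is less than $\varepsilon/2$ if $r_0$ is large enough.

By Lemmas 4 and 6, with probability greater than $1-\varepsilon$ the flow converges to a local optimum with $\Phi=0$ and with all pendant vertices at $-s_1$. There $s_2=-s_1$. The edges from $\{1,2\}$ to $\{4\}\cup\mathcal A\cup\mathcal B$ thus contribute exactly half of their total weight $4+4\eta$. The other edges have total weight at most $17w/4$. Hence

$$\varphi\le2+5w\le(\tfrac12+\varepsilon)\sigma.$$

Finally, we prove (ii) by the standard rank-deficiency argument [3]. By Proposition 1, the limit $S$ is almost surely second-order stationary. Stationarity places each pendant vertex at $\pm s_1$, so the rows span a space of dimension at most $2N+4<r$. Let $z$ be a unit vector orthogonal to all rows. Apply (1) with $z_i=[\xi]_iz$, and sum over the columns $\xi$ of a factor of the optimal solution. This gives $\sigma\le\varphi(S)$. ∎

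**Remark 2.** The constant $1/2$ in Theorem 3 is best possible. By Proposition 1 and Theorem 1(i), on every graph the flow almost surely reaches value at least $\sigma/2$. Hyperplane rounding does not repair the limits found above. They have $s_2=-s_1$, and all edges other than those from $\{1,2\}$ to $\{4\}\cup\mathcal A\cup\mathcal B$ join antipodal vectors. Hence every hyperplane through the origin that contains no row gives a cut of weight exactly $\varphi(S)$.

The result carries over to the Riemannian gradient method

$$
s_i^+:=\frac{s_i+h\,g_i(S)}{\|s_i+h\,g_i(S)\|}\qquad(i=1,\dots,n). \tag{15}
$$

**Corollary 1.** *Fix $\varepsilon$, $n$ and $r$ as in Theorem 3. For every sufficiently small step size $h>0$, statement (i) of that theorem also holds for the method (15).*

*Proof.* We use the length estimate of [1]. By Taylor expansion and compactness, for all small $h$,

$$\varphi(S^+)-\varphi(S)\ge\tfrac12\|\operatorname{grad}\varphi(S)\|\,\|S^+-S\|.$$

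Let $\bar S$ be a local optimum, and put $\Delta:=\varphi(\bar S)-\varphi$. By the Łojasiewicz inequality [11], there are $\kappa\in(0,1)$, $C>0$ and an open ball around $\bar S$ on which $\Delta\ge0$ and $\Delta^{1-\kappa}\le C\|\operatorname{grad}\varphi\|$. For consecutive iterates in this ball, concavity of $t\mapsto t^\kappa$ gives

$$
\|S^+-S\|\le\frac{2C}\kappa\big(\Delta(S)^\kappa-\Delta(S^+)^\kappa\big).
$$

Single steps have length $O(h)$. Hence there is a neighborhood of $\bar S$, independent of small $h$, from which the iterates stay in the ball of half the radius and have finite total length. They converge to a stationary point. That point has $\Delta=0$ and is therefore a local optimum with value $\varphi(\bar S)$.

Now suppose that the flow from an initial point converges to $\bar S$. Since (15) is a consistent one-step discretization of (2), its iterates enter the above neighborhood for all sufficiently small $h$. Fatou's lemma and the strict probability bound in Theorem 3(i) complete the proof. ∎

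## 5 Conclusion

For the max-cut relaxation with nonnegative weights, the triangular restriction saves $r(r-1)/2$ variables but lowers the guarantee for local optima from at least $1-1/r$ to exactly $1/2$. Increasing the rank does not improve this constant, and at sufficiently large ranks neither does random initialization of gradient flow. Numbering the vertices by weighted degree reduces the loss to order $1/\min\{r,\sqrt n\}$. At the rank $r\approx\sqrt{2n}$ used in [16], this recovers the order of the guarantee for the unrestricted model.

Our examples use specially chosen weights, and we have not estimated $r_0(\varepsilon)$. It remains to determine the worst-case ratio for unweighted graphs, and whether another efficiently computable numbering gives loss $o(n^{-1/2})$ at full rank.

## References

1. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**, 531–547 (2005)
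2. Bandeira, A.S., Boumal, N., Voroninski, V.: On the low-rank approach for semidefinite programs arising in synchronization and community detection. Proc. COLT, PMLR **49**, 361–382 (2016)
3. Boumal, N., Voroninski, V., Bandeira, A.S.: Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. Comm. Pure Appl. Math. **73**, 581–608 (2020)
4. Burer, S., Monteiro, R.D.C.: A projected gradient algorithm for solving the maxcut SDP relaxation. Optim. Methods Softw. **15**, 175–200 (2001)
5. Burer, S., Monteiro, R.D.C.: A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math. Program. **95**, 329–357 (2003)
6. Ding, L., Wright, S.J.: On squared-variable formulations for nonlinear semidefinite programming. arXiv:2502.02099 (2025)
7. Goemans, M.X., Williamson, D.P.: Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM **42**, 1115–1145 (1995)
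8. Grubišić, I., Pietersz, R.: Efficient rank reduction of correlation matrices. arXiv:cond-mat/0403477 (version of January 2005)
9. Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., Recht, B.: First-order methods almost always avoid strict saddle points. Math. Program. **176**, 311–337 (2019)
10. Levin, E., Kileel, J., Boumal, N.: The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512 (2022)
11. Łojasiewicz, S.: Sur les trajectoires du gradient d'une fonction analytique. Seminari di Geometria 1982–1983, Università di Bologna, 115–117 (1984)
12. Mei, S., Misiakiewicz, T., Montanari, A., Oliveira, R.I.: Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. Proc. COLT, PMLR **65**, 1476–1515 (2017)
13. O'Carroll, L., Srinivas, V., Vijayaraghavan, A.: The Burer–Monteiro SDP method can fail even above the Barvinok–Pataki bound. Adv. Neural Inf. Process. Syst. **35**, 31254–31264 (2022)
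14. Waldspurger, I., Waters, A.: Rank optimality for the Burer–Monteiro factorization. SIAM J. Optim. **30**, 2577–2602 (2020)
15. Wang, H., Xia, Y.: Sharp curvature guarantees and a cost-rank threshold for positive semidefinite optimization over products of spheres. arXiv:2612.34824 (2026)
16. Yamakawa, Y., Ikegami, T., Fukuda, E.H., Yamashita, N.: An equivalent nonlinear optimization model with triangular low-rank factorization for semidefinite programs. arXiv preprint (March 2021). Statement numbers refer to this version.
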